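\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nat}{\mathbf{N}}
\newcommand{\Znat}{\mathbf{Z}}
\newcommand{\leqct}{\leq_{\rm ct}}
\newcommand{\eqct}{=_{\rm ct}}
\newcommand{\supct}{>_{\rm ct}}
\newcommand{\Ks}{K_{\rm sym}}
\newcommand{\KU}{\mathit{KU}}
\newcommand{\BB}{\mathit{BB}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\cy}[1]{\langle #1\rangle}
\newcommand{\ncl}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\tx}{\mathtt{x}}
\newcommand{\ty}{\mathtt{y}}
\newcommand{\tz}{\mathtt{z}}
\newcommand{\tu}{\mathtt{u}}
\newcommand{\Full}{\mathit{Full}}
\newcommand{\Pure}{\mathit{Pure}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
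\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\title{\large\sc Symmetric Group Representation of Integers\\
                 and Kolmogorov Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}
We represent an integer $n$ by the symmetric group $S_n$ and measure it by the
length of a shortest presentation of this group. No machine occurs in this
definition, yet the result is essentially a time-bounded Kolmogorov complexity:
for large $n$ and up to constant factors, it lies between the unambiguous
complexities of $n$ with time bounds $n^c$ and $n^{1/5}$. We construct a fixed
finitely presented group from which $S_n$ is obtained by adding one relator, of
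length linear in that of a shortest unambiguous program for $n$ with time bound
$n^{1/5}$. Thus the known bound $O(\log n)$ for presentations of $S_n$ and $A_n$
drops whenever $n$ is quickly computable from a much shorter program. It follows
that the order of a finite group, even an alternating one, can grow like the
busy beaver function in the length of a presentation.
\end{abstract}

%
\section{Kolmogorov complexities}
%
The following conventions hold throughout.

\begin{notation}\ \\
1) For functions on $\nat$, $f\leqct g$ means $f\leq g+O(1)$. We write
$f\eqct g$ if also $g\leqct f$, and $g\supct f$ if not.
\medskip\\
2) $|p|$ is the length of the word $p$, and $\varepsilon$ is the empty word.
Logarithms are in base $2$.
\medskip\\
3) Groups act on the left, $[g,h]=ghg^{-1}h^{-1}$, and $\ncl{w}$ is the normal
closure of $w$.
\end{notation}

\subsection{Kolmogorov complexity and representations}

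Universal machines are multitape machines which simulate any other one, given a
fixed prefix to its program, with at most quadratic slowdown.

\begin{definition}[Kolmogorov, 1965 \cite{kolmo}]\ \\
$K(n)$ is the least length of a binary program on which a fixed universal
machine halts with output $n$. The busy beaver function is
$\BB(k)=\max\{n : K(n)\leq k\}$.
\end{definition}

The function $\BB$ eventually exceeds every computable function.

Ferbus-Zanda and Grigorieff \cite{FG} asked how $K$ depends on the way an output
represents an integer. For Church iterators, cardinals, differences of cardinals
and ordinals they obtained
$$K\ \eqct\ K_{Church}\ \supct\ K_{card}\ \supct\ K^{\Znat}_{card}\ \supct\ K_{ord},$$
and they identified each term with a model of computation that uses infinite runs
or the halting oracle. In all these cases a program produces the representing
object. They also observe that the usual numeration systems are algebras given by
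generators and relations. An algebra given in this way carries its own finite
description, so programs can be left out altogether. This raises two questions.
\begin{enumerate}
\item[(Q1)] {\em Which complexity do we get if $n$ is represented by an algebraic
      structure, and a description is a presentation of that structure?}
\item[(Q2)] {\em How large a finite structure can a short presentation define?}
\end{enumerate}
We treat both for groups in \S\ref{sec:main}.

\subsection{Unambiguous Kolmogorov complexities}

The relevant model of computation is an unambiguous variant of the distinguishing
complexities of Sipser \cite{sipser} and of Buhrman, Fortnow and Laplante
\cite{BFL}. Fix a universal machine $U$ whose inputs are a program $p$, an
integer $m$ in binary, and a binary word $\xi$ called the witness.

\begin{definition}\label{def:KU}\ \\
Let $\delta>0$ be rational. A pair $(m,\xi)$ is {\em $\delta$-accepted} by $p$ if
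$|\xi|\leq m^\delta$ and $U$ accepts $(p,m,\xi)$ within $m^\delta$ steps.
The program $p$ is a {\em $\delta$-description} of $n$ if exactly one pair
$(m,\xi)$ is $\delta$-accepted by $p$, and for this pair $m=n$.
We denote by $\KU_\delta(n)$ the least length of a $\delta$-description of $n$.
\end{definition}

These time bounds are polynomial in $n$, hence exponential in the length of $n$.

\begin{proposition}\label{prop:KU}\ \\
1) $K\leqct\KU_\delta$.
\medskip\\
2) If $n$ is large enough and is output within $n^{1/11}$ steps by a program of
length $L$, then $\KU_{1/5}(n)\leq L+O(1)$. In particular
$\KU_{1/5}(n)\leq\log n+O(1)$ for large $n$.
\end{proposition}
\begin{proof}
1) Search for the accepted pair.
2) Accept $(m,\xi)$ if and only if $\xi$ is empty and the given program outputs
$m$. For $m=n$ this takes $U$ time $O(n^{2/11})$.
\end{proof}

%
\section{Representations of integers by groups}
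%
\subsection{The symmetric group representation}

The {\em length} of a finite presentation is the total length of its relators,
written letter by letter. We fix a straightforward binary coding of
presentations, in which $g$ generators and length $L$ take between $g+L$ and
$O((g+L)\log(g+2))$ bits.

\begin{example}\ \\
The cyclic group of order $n$ allows no compression. If a finite abelian group
has a presentation of length $L$, its order is at most the absolute value of a
minor of the relation matrix. This is at most the product of the lengths of the
nonempty relators, hence at most $2^L$.
\end{example}

The cardinal representation views $n$ as an $n$-element set. The group attached
to such a set is its automorphism group $S_n$.

\begin{definition}\ \\
$\Ks(n)$ is the least number of bits in a presentation of $S_n$.
\end{definition}

\subsection{Short presentations of finite groups}

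The Coxeter presentation of $S_n$ has length of order $n^2$. Guralnick, Kantor,
Kassabov and Lubotzky, 2008 \cite{GKKL}, lowered this to $O(\log n)$ for $S_n$
and $A_n$, with a bounded number of generators and relations. Bounded
presentations of bit length $O(\log n)$ were found independently by Bray, Conder,
Leedham-Green and O'Brien \cite{BCLO}. Counting shows that $\log n$ is the right
order for most $n$, but it says nothing about a given $n$.

As for (Q2), consider the following function.

\begin{definition}\ \\
$f(k)$ is the largest order of a finite group which has a presentation of length
at most $k$.
\end{definition}

Shipman, 2021 \cite{shipman}, asked whether $f$ has busy beaver growth. The
growth of $f$ was queried again by Wechsler in 2024, and its values for
$k\leq 11$ are studied in \cite{GH}. We have not found an answer in the
literature. Busy beaver growth is known for Betti numbers of finitely presented
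groups (Nabutovsky and Weinberger \cite{NW}). It is also undecidable whether such
a group has infinitely many alternating quotients (Bridson, Evans, Liebeck and
Segal \cite{BELS}). In those results the presented group may be infinite. Here it
has to be finite, and isomorphic to a prescribed group.

%
\section{Main Theorem}\label{sec:main}
%
\subsection{Main theorem}

\begin{theorem}[Main Theorem]\label{thm:main}\ \\
1) There are a finitely presented group $\Gamma$, an integer $n_0$, and a
computable map sending each nonempty binary word $p$ to a word $w_p$ of length
$O(|p|)$ in the generators of $\Gamma$, with the following property.
If $p$ is a $1/5$-description of $n\geq n_0$ and $|p|\leq n^{1/5}$, then
$$\Gamma/\ncl{w_p}\ \cong\ S_n .$$
2) There is a constant $c$ such that, for all large $n$,
$$\KU_c(n)-c\ \leq\ \Ks(n)\ \leq\ c\cdot\KU_{1/5}(n).$$
\end{theorem}

\begin{remark}\ \\
Point 2 answers (Q1) up to a constant factor and a polynomial change of the time
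bound. We do not claim that one time bound serves on both sides. The exponent
$1/5$ is not optimized.
\end{remark}

Point 1 is proved in \S\S\ref{sec:sets}--\ref{sec:proof}. It gives the upper
bound in point 2, because a shortest description has length at most
$\log n+O(1)$. The lower bound is proved in \S\ref{sub:lower}, and the following
corollaries in \S\ref{sub:cor}.

\begin{corollary}\label{cor:short}\ \\
If $n$ is large enough and is output within $n^{1/11}$ steps by a program of
length $L$, then $S_n$ and $A_n$ have presentations of length $O(L)$ with a
bounded number of generators and relations.
\end{corollary}

For arbitrary $n$ this is the bound $O(\log n)$ of \cite{GKKL}. It gives
$O(\log k)$ when $n$ is $2^k$, or $k!$, or a tower of $k$ twos.

\begin{corollary}\label{cor:BB}\ \\
There is a constant $c$ such that, for all large $k$,
$$\BB\Big(\frac{k\log k}{c}\Big)\ \leq\ f(k)\ \leq\ \BB(c\,k\log k).$$
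The lower bound holds already for alternating groups. So no computable function
bounds the order of a finite simple group in terms of the length of a
presentation.
\end{corollary}

\begin{corollary}\label{cor:K}\ \\
1) $\Ks\supct K$, and no computable function of $K$ bounds $\Ks$.
\medskip\\
2) Up to constant factors and additive constants, $K(n)$ is the least number of
bits in a presentation of a symmetric group whose degree is $2^n$ times an odd
number.
\end{corollary}

Thus $\Ks$ is a new top level for the hierarchy of \cite{FG}, and $K$ itself can
be read off from presentations of finite groups.

\subsection{$\KU_c\leqct\Ks$}\label{sub:lower}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]\ \\
Let $p$ code a presentation. Accept $(p,m,\xi)$ if the following conditions hold.
\begin{itemize}
\item $m\geq7$, and $\xi$ is the code of a tuple of permutations of
      $\{1,\dots,m\}$, one for each generator of $p$.
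\item These permutations satisfy the relators and generate $S_m$.
\item Renumber the points in the order of a breadth-first search from each of the
      $m$ starting points. Then $\xi$ is the least of the $m$ resulting codes.
\end{itemize}
The order of a permutation group is computable in polynomial time \cite{FHL}, so
the test takes time polynomial in $m+|p|+|\xi|$. The last condition selects
exactly one tuple in each conjugacy class of generating tuples.

Suppose that $p$ is a shortest presentation of $S_n$ with $n\geq7$. If $(m,\xi)$
is accepted, then $S_m$ is a quotient of $S_n$, so $m=n$. Two surjections onto
$S_n$ differ by an automorphism, which is inner. So exactly one pair is accepted.
The Coxeter presentation shows that $|p|$ is polynomial in $n$. Hence $p$, with a
fixed prefix, is a $c$-description of $n$ for an absolute constant $c$.
\end{proof}

\subsection{$\Ks$, $K$ and the busy beaver function}\label{sub:cor}

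\begin{proof}[Proof of Corollary \ref{cor:short}]\ \\
For $S_n$, use Prop.~\ref{prop:KU} and point 1 of Theorem \ref{thm:main}. Passing
to a subgroup of index $2$ at most doubles the numbers of generators and
relations and the length (Reidemeister--Schreier, cf.\ \cite[Lemma 2.2]{GKKL}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:K}]\ \\
1) We have $K\leqct\Ks$ by Prop.~\ref{prop:KU} and \S\ref{sub:lower}. For a
presentation $p$, let $\deg p$ be the least $m\geq7$, if there is one, such that
the presented group maps onto $S_m$. The relation $\deg p=m$ is decidable. So
from $L$ we can compute an $n\geq7$ which differs from $\deg p$ for all $p$ of at
most $L$ bits. Then $\Ks(n)>L$ and $K(n)\leq K(L)+O(1)$. Given a computable
function $g$, take $L=\max_{j\leq k}g(j)$ with $k$ large. Then $K(n)\leq k$, so
$\Ks(n)>g(K(n))$.
\medskip\\
2) One inequality follows from $K\leqct\Ks$. For the other, let $t$ be the running
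time of a shortest program for $n$, and put $m=2^n(2^{t+c}+1)$ for a large
constant $c$. A program of length $K(n)+O(1)$ outputs $m$ in time polynomial in
$\log m$. So Corollary \ref{cor:short} applies to $m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:BB}]\ \\
A presentation of length $k$ of a finite group has at most $k$ generators, so it
takes $O(k\log k)$ bits. Coset enumeration computes the order of the group from
it. This gives the upper bound.

For the lower bound, apply the last proof to $n=\BB(L)$. We get $m\geq\BB(L)$ and
a presentation of $A_m$ of length $O(L)$ on a bounded number of generators. For a
small constant $\alpha>0$ there are $O(\sqrt L)$ words of length at most
$\alpha\log L$. Add a generator for each of them, defined by a relator of length
at most $3$, and cut the old relators into blocks. The length becomes
$O(L/\log L)$. This is at most $k$ for $L=\lfloor k\log k/c\rfloor$, if $c$ is
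large enough.
\end{proof}

\subsection{Plan of the construction}

We let $S_n$ act on thirty copies of the set of configurations of four stacks,
plus some extra points. The total height $N$ of the stacks is about
$\log_{17}n$. The relations of $\Gamma$ are the short relations which hold in all
these actions, and they do not mention $N$. They do let us reason inside the
group about sets of configurations. One such set records the run of a Turing
machine, and the relator $w_p$ supplies its input. The run first forces the
stacks to be bounded. It then excludes every height and every witness except the
right ones.

Several ingredients are borrowed. Conjunction as a commutator goes back to Maurer
and Rhodes \cite{MR} and to Barrington \cite{barrington}. Even permutations of
parallel copies of a set are the generators of Nekrashevych's alternating full
groups \cite{nek}. Spare indices are used to propagate commutation relations in
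Steinberg groups \cite{KM} and in Houghton groups \cite{brown}. The Horner form
of $w_p$, and the treatment of transpositions with a common point in
\S\ref{sub:end}, follow \cite[(3.3) and Lemma 2.9]{GKKL}.

%
\section{Formal sets in a group}\label{sec:sets}
%
Let $B=\{1,\dots,10\}$ and $A=\Alt(B)$. A subset $E$ of a set $X$ gives a
homomorphism $A\to\Sym(X\times B)$: the element $a$ sends $(x,j)$ to $(x,aj)$ if
$x\in E$, and fixes the other points. We shall compute with such homomorphisms in
a group where no set $X$ is given.

Let $\At$ be the universal central extension of $A$. It is perfect, and every
homomorphism from $\At$ to a quotient of a group by a central subgroup lifts
uniquely to that group \cite[\S5]{milnor}. For $J\subset B$ with $|J|=5$, let
$\At_J$ be the derived subgroup of the preimage of $\Alt(J)$. It is perfect, and
its conjugates, which are the groups $\At_{J'}$, generate $\At$.

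In this section $F$ is a free group. The group $G$ comes with a homomorphism
$\iota:A\to G$, homomorphisms $h\mapsto h^{(j)}$ from $F$ to $G$ for $j\in B$,
and subgroups $G_J$ for $J\subseteq B$. We assume that
\begin{equation}\label{eq:layers}
\begin{array}{ll}
[G_J,G_{J'}]=1\ \text{ if } J\cap J'=\emptyset,\qquad &
\iota(\Alt(J))\subseteq G_J,\\[2pt]
h^{(j)}\in G_J\ \text{ if } j\in J, &
\iota(a)\,h^{(j)}\,\iota(a)^{-1}=h^{(aj)}.
\end{array}
\end{equation}
Homomorphisms defined on $A$ are also viewed as defined on $\At$.

\subsection{Order and compatibility}

\begin{definition}\ \\
1) A {\em formal set} is a homomorphism $e:\At\to G$ such that
$$\iota(a)\,e(b)\,\iota(a)^{-1}=e(aba^{-1})\qquad\text{and}\qquad
  e(\At_J)\subseteq G_J\ \text{ for }|J|=5 .$$
2) $1$ denotes $\iota$, and $0$ denotes the trivial homomorphism. The
{\em complement} of $e$ is $\bar e(a)=e(a)^{-1}\iota(a)$.
\medskip\\
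3) $e\perp f$ means that the images of $e$ and $f$ commute. In that case we put
$(e+f)(a)=e(a)f(a)$. Finally, $e\leq f$ means $e\perp\bar f$.
\end{definition}

The elements $e(a)$ and $\iota(a)$ act in the same way on $e(\At)$, so
$\bar e(a)$ centralizes $e(\At)$. It follows that $\bar e$ is a formal set, with
complement $e$. Sums are formal sets too. The relation $e\leq f$ amounts to
$f(a)e(b)f(a)^{-1}=e(aba^{-1})$ for all $a,b$. Since $\At$ is perfect, $e\perp e$
implies $e=0$.

\begin{lemma}\label{lem:order}\ \\
1) Let $e\leq f$. If $g\in G$ centralizes $f(\At)$ and some $G_J$ with $|J|=5$,
then $g$ centralizes $e(\At)$.
\medskip\\
2) If $e\leq f$ and $f\perp f'$, then $e\perp f'$.
\medskip\\
3) $\leq$ is a partial order. If $e\perp f$, then $e+f$ is the least upper bound
of $e$ and $f$.
\end{lemma}
\begin{proof}\ \\
1) The element $g$ centralizes $e(\At_J)$ and its conjugates under $f(\At)$.
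These are the groups $e(a\At_Ja^{-1})$, which generate $e(\At)$.
\medskip\\
2) For $|J|=5$, the elements of $f'(\At_J)$ centralize $G_{B\setminus J}$. Apply
point 1 to them.
\medskip\\
3) Transitivity follows from point 2. If $e\leq f\leq e$, then $e([a,b])$ and
$f([a,b])$ both equal $[f(a),e(b)]$, so $e=f$. The assertion on sums is immediate
from the two descriptions of $\leq$.
\end{proof}

\begin{definition}\ \\
$f$ is {\em compatible} with $e$ if $f=f_1+f_2$ with $f_1\leq e$ and
$f_2\leq\bar e$.
\end{definition}

\begin{lemma}\label{lem:bool}\ \\
1) Compatibility is symmetric. If $f=f_1+f_2$ as above, then
$f_1([a,b])=[e(a),f(b)]$, and $f_1$ is the greatest lower bound $e\wedge f$.
\medskip\\
2) If $f(\At)$ lies in a subgroup generated by images of formal sets compatible
with $e$, then $f$ is compatible with $e$.
\medskip\\
3) Pairwise compatible formal sets generate a Boolean algebra under $\wedge$ and
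complement. A formal set compatible with each of them is compatible with every
element of this algebra.
\end{lemma}
\begin{proof}\ \\
1) The formula holds because $e(a)$ centralizes $f_2(\At)$ and acts on $f_1(\At)$
as $\iota(a)$ does. Let $e'$ be the complement of $f_1+\bar e$. Then $e=f_1+e'$.
The set $e'$ is orthogonal to $f_1$, and to $f_2$ because $e'\leq e$. Hence
$e'\leq\bar f$, which proves symmetry. A lower bound of $e$ and $f$ is orthogonal
to $\bar e$ and to $e'$. So it is orthogonal to $\bar e+e'=\bar f_1$.
\medskip\\
2) Let $L$ be generated by the images of all formal sets below $e$, and $L'$ by
the images of those below $\bar e$. These subgroups commute by Lemma
\ref{lem:order}, and $f(\At)\subseteq LL'$. The product map $L\times L'\to LL'$
has central kernel. So $f$ has a unique lift $(f_1,f_2):\At\to L\times L'$.

Fix $a\in\At$. The two homomorphisms
$$b\mapsto\big(e(a)f_1(b)e(a)^{-1},\ \bar e(a)f_2(b)\bar e(a)^{-1}\big),
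  \qquad b\mapsto\big(f_1(aba^{-1}),\ f_2(aba^{-1})\big)$$
both lift $b\mapsto\iota(a)f(b)\iota(a)^{-1}$, so they are equal. As $\bar e(a)$
centralizes $L$, we get $\iota(a)f_1(b)\iota(a)^{-1}=f_1(aba^{-1})$. We also get
$f_1([a,b])=[e(a),f_1(b)]=[e(a),f(b)]$. Since $\At_J$ is perfect, this shows that
$f_1(\At_J)\subseteq G_J$. Thus $f_1$ is a formal set, and $f_1\leq e$. In the
same way $f_2$ is a formal set below $\bar e$.
\medskip\\
3) It suffices to treat finitely many sets $e_1,\dots,e_r$. Split $1$
successively along $e_1,e_2,\dots$. By point 1, the parts obtained after $s$
steps have their images in the subgroup generated by the images of
$1,e_1,\dots,e_s$. By point 2 they are compatible with $e_{s+1}$, so the process
continues. In the end each $e_s$ is a sum of parts, and the sums of parts form the
required algebra. The last assertion follows from point 2.
\end{proof}

We say that $e$ {\em decides} $f$ positively if $e\leq f$, and negatively if
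$e\perp f$. We shall use three consequences of the lemmas.
\begin{itemize}
\item Only $0$ decides a formal set in both ways.
\item Decisions on pairwise compatible sets extend to their Boolean combinations
      by the truth tables.
\item If each part of a finite partition of $1$ decides $f$, then $f$ is the sum
      of the parts below it.
\end{itemize}

\subsection{Formal maps}

For $h\in F$ put $\Delta(h)=\prod_{j\in B}h^{(j)}$. By (\ref{eq:layers}),
$\Delta$ is a homomorphism whose image commutes with $\iota(A)$. Hence
$$(h\cdot e)(a)=\Delta(h)\,e(a)\,\Delta(h)^{-1}$$
is a formal set: for $a\in\At_J$, only the factors with $j\in J$ matter. So $F$
acts on formal sets, preserving all the notions above.

\begin{definition}\ \\
We write $h\equiv k$ {\em on} $e$ if $(k^{-1}h)^{(1)}$ centralizes $e(\At)$.
\end{definition}

Conjugating by $\iota(A)$, we see that every $(k^{-1}h)^{(j)}$ then centralizes
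$e(\At)$. In particular $h\cdot e=k\cdot e$. For fixed $e$, the relation $\equiv$
is an equivalence, and it is stable under left multiplication. It passes to every
$e'\leq e$ by point 1 of Lemma \ref{lem:order}. Conjugation by $\Delta(g)$ shows
that $h\equiv k$ on $g\cdot e$ if and only if $hg\equiv kg$ on $e$. So $\equiv$
obeys the usual rules for maps which agree on a set.

%
\section{The group $\Gamma$}\label{sec:gamma}
%
\subsection{Four stacks}

Stack $1$ has the alphabet $(\{0,\dots,7\}\times\{0,1\})\cup\{\#\}$, with $17$
letters. Stacks $2,3,4$ have the alphabet $\{\bullet\}$. Let $Y_N$ be the set of
{\em configurations} $y=(y_1,y_2,y_3,y_4)$ of total length $N$. The first letter
of a word is the top of its stack. For $r\neq s$, the {\em move}
$(r,\tx\to s,\ty)$ pops the letter $\tx$ from stack $r$ and pushes the letter
$\ty$ onto stack $s$. It is a partial injection of $Y_N$.

Let $u$ be the longest prefix of $y_1$ without $\#$. Its length $k$ is the
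{\em level} of $y$. Read the first components of its letters in base $8$ and the
second components in base $2$, least significant digit first. This gives the
{\em address} $(t,i)\in\Znat/8^k\times\Znat/2^k$ of $y$. Let $T$ and $I$ be the
permutations of $Y_N$ which add $1$ to $t$ and to $i$ respectively, changing only
$u$. We call $y$ {\em full} if $k=N$.

We have
$17^N\leq|Y_N|=\sum_{j\leq N}\binom{j+2}{2}17^{N-j}<\frac65\,17^N$.
Put $\nu_N=30|Y_N|+1$. For $m\geq\nu_0$, let $N(m)$ be the largest $N$ with
$\nu_N\leq m$. Then $m<612\cdot17^{N}$ for $N=N(m)$, so there is a unique
expansion
\begin{equation}\label{eq:digits}
m=\nu_N+\sum_{j=0}^N m_j17^j,\qquad 0\leq m_j\leq16\ \ (j<N),\qquad
0\leq m_N\leq611 .
\end{equation}
Also $m^{1/5}=O(1.8^{N})$.

\subsection{A Turing machine}

Let $p=p_1\cdots p_l$ be a nonempty program. Pad the word $1p_11p_2\cdots1p_l0$
with zeros until its length is a power of $2$, and write the result twice. We get
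a word $\pi=\pi(0)\cdots\pi(\lambda-1)$ with $\lambda=O(l)$. For
$i\in\Znat/2^k$ put
$$\pi_k(i)=\sum_{j\equiv i\ (\mathrm{mod}\ 2^k)}\pi(j)\ \bmod 2 .$$
If $2^k<\lambda$, then $\pi_k=0$, because the two halves of $\pi$ cancel.
Otherwise $\pi_k$ is $\pi$ followed by zeros.

Fix a self-delimiting binary code for the pairs $(m,\xi)$, which begins with $1$
and has length $O(\log m+|\xi|+1)$. We define a deterministic one-tape machine
$M$. It works on $2^k$ cells, the first and last of which are marked, and it
stops if it tries to leave them. Initially the head is on cell $0$, and the tape
carries a program track $\pi_k$ and a witness track $\eta\in\{0,1\}^{2^k}$. If
$\pi_k(0)=0$, then $M$ stops. Otherwise it reads $p$ and proceeds as follows.
\begin{itemize}
\item If $\eta=0$, then $M$ searches for a pair $(m,\xi)$ which is $1/5$-accepted
      by $p$. Having found one, it walks to cell $2^{N(m)}-1$ and enters the state
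      {\em alarm}.
\item If $\eta\neq0$, then $M$ checks that $\eta$ is the code of a pair $(m,\xi)$
      followed by zeros, that $N(m)=k$, and that the pair is $1/5$-accepted by
      $p$. It stops if a check fails. Otherwise it writes the digit $m_j$ of
      (\ref{eq:digits}) in cell $2^j-1$ for each $j\leq k$, returns to cell $0$,
      and enters the state {\em accept}.
\end{itemize}
Once $M$ has stopped or entered one of these two states, nothing changes any more.

Call $p$ {\em admissible} if it is a $1/5$-description of some $n\geq n_0$ and
$|p|\leq n^{1/5}$. We then put $N_0=N(n)$. We denote by $\eta_0$ the code of the
accepted pair, padded with zeros to length $2^{N_0}$.

\begin{lemma}\label{lem:machine}\ \\
If $n_0$ is large enough, every admissible $p$ has the following properties.
\medskip\\
1) $M$ is in the state accept at time $8^k-1$ if and only if $k=N_0$ and
$\eta=\eta_0$.
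\medskip\\
2) Let $\eta=0$. If $k<N_0$, the alarm is never raised. For all large $k$, it is
raised before time $8^k$.
\end{lemma}
\begin{proof}\ \\
The program track is either zero or correct, and $p$ accepts just one pair. This
gives the direct implication in point 1 and the first half of point 2. The search
needs an amount of time and space which does not depend on $k$. This gives the
second half of point 2.

Now let $k=N_0$. The word $\pi$, the code of the accepted pair, and the running
time of $U$ are all $O(1.8^k)$. A multitape machine can therefore do the checks
and write the digits in time $2^kk^{O(1)}$, using $2^k$ cells on each tape. One
tape with several tracks needs time $4^kk^{O(1)}$. This is less than $8^k-1$ when
$n_0$ is large.
\end{proof}

\subsection{Models}\label{sub:models}

Each admissible $p$ has a {\em model}, built on $Y=Y_{N_0}$. We first list its
{\em basic sets}. They are subsets of $Y$, and their names do not depend on $p$.
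Below, $y$ has level $k$ and address $(t,i)$.
\begin{itemize}
\item $Y$ itself. The set $\cy{\tx}_r$ where stack $r$ has top $\tx$, and the set
      $\cy{\bot}_r$ where stack $r$ is empty.
\item The sets $[t=0]$ and $[i=0]$, and the set $\Pure$ where $y_1$ contains no
      $\#$. The set of full configurations is
      $\Full=\Pure\cap\cy{\bot}_2\cap\cy{\bot}_3\cap\cy{\bot}_4$.
\item $\Pi=\{y:\pi_k(i)=1\}$.
\item $W=\{y\in\Full:\eta_0(i)=1\}$ and $V=\{y\in\Full:\eta_0(i+t)=1\}$, where
      $i+t$ is taken modulo $2^k$.
\item A set $C_\sigma$ for each possible content $\sigma$ of a cell of $M$. The
      content includes the state when the head is on the cell. Run $M$ on $2^k$
      cells, with witness track $\eta_0$ if $y$ is full and $0$ otherwise. Then
      $y\in C_\sigma$ if cell $i$ has content $\sigma$ at time $t$, where
      $0\leq t<8^k$.
\item For $1\leq q\leq611$, sets $Q_1^q,Q_2^q,Q_3^q$ defined by recursion.
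  \begin{itemize}
  \item If $y\in\cy{\tx}_1$, then $y\in Q^q_1$ iff
        $(1,\tx\to3,\bullet)y\in Q^q_1$. If $y\in\cy{\bot}_1$, then
        $y\in Q_1^q$ iff $y\in Q^q_2$.
  \item If $y\in\cy{\bullet}_2$, then $y\in Q^q_2$ iff
        $(2,\bullet\to1,(7,0))y\in Q^q_2$. Otherwise $y\in Q_2^q$ iff
        $y\in Q^q_3$.
  \item If $y\in\cy{\bullet}_3$, then $y\in Q^q_3$ iff
        $(3,\bullet\to1,(7,1))y\in Q^q_3$. Otherwise $y\in Q_3^q$ iff
        $y\in C_\sigma$ for some $\sigma$ in which $M$ has written a digit
        $\geq q$.
  \end{itemize}
\end{itemize}
Put $Z^q=Q_1^q\cap\cy{\bot}_3\cap\cy{\bot}_4$. Start from
$(y_1,\bullet^{N_0-j},\varepsilon,\varepsilon)$ with $|y_1|=j$. The three
recursions lead to the full configuration of address $(8^{N_0}-1,\,2^j-1)$. So
this starting point is in $Z^q$ if and only if the $j$-th digit of $n$ in
(\ref{eq:digits}) is at least $q$. Therefore
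\begin{equation}\label{eq:count}
\sum_{q}|Z^q|=n-\nu_{N_0}.
\end{equation}

The following identities hold in every model. There are finitely many of them.
\begin{enumerate}
\item[(a)] The sets $\cy{\tx}_r$ and $\cy{\bot}_r$ partition $Y$ for each $r$.
      The move $(r,\tx\to s,\ty)$ maps $\cy{\tx}_r$ onto $\cy{\ty}_s$ and
      preserves the tops of the other two stacks. It is undone by
      $(s,\ty\to r,\tx)$. Followed by $(s,\ty\to s_1,\ty_1)$ with $s_1\neq r$, it
      gives $(r,\tx\to s_1,\ty_1)$. Two moves commute on their common domain if
      they involve four different stacks. They also do if they pop from different
      stacks and push onto stack $4$.
\item[(b)] $T$ is the identity on $\cy{\#}_1$ and $\cy{\bot}_1$. On
      $\cy{(d,d')}_1$, it moves the top letter to stack $2$, then applies $T$ if
      $d=7$, then moves the top of stack $2$ back as $(d+1\bmod8,\,d')$. The map
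      $I$ satisfies the analogous recursion. Both maps send $Y$ onto $Y$.
\item[(c)] Membership of $y$ in $[t=0]$, $[i=0]$ or $\Pure$ is determined by the
      top of stack $1$ if this is $\#$ or the stack is empty. Otherwise it is
      determined by the top letter $\tx$ and by the membership of
      $(1,\tx\to2,\bullet)y$.
\item[(d)] If $t=0$, the content at $y$ is determined by membership in $\Pi$,
      $W$, $[i=0]$ and $I^{-1}[i=0]$. Otherwise the transition table of $M$
      determines it from the contents at $T^{-1}I^{-1}y$, $T^{-1}y$ and
      $T^{-1}Iy$.
\item[(e)] $V,W\subseteq\Full$, \ $TW=W$, \ $TI^{-1}V=V$, \ and
      $V\cap[t=0]=W\cap[t=0]$.
\item[(f)] $C_\sigma=\emptyset$ if $\sigma$ carries the state alarm. The content
      on $\Full\cap T^{-1}[t=0]\cap[i=0]$ carries the state accept. (This is Lemma
      \ref{lem:machine}.)
\item[(g)] The recursions which define the sets $Q^q_1,Q^q_2,Q^q_3$.
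\end{enumerate}

To replace partial maps by permutations, let $X_N=Y_N\times\Znat/3$ and identify
$Y_N$ with $Y_N\times\{0\}$. Let $\mu$ be a move, or $T$, or $I$, or the
identity. We denote by $h_\mu$ the product of the disjoint $3$-cycles
$$\big((y,0)\ \ (\mu y,1)\ \ (\mu y,2)\big),\qquad y\in\dom\mu .$$
Put $\rho=h_{\rm id}$. The free group $F$ on the symbols $h_\mu$ acts on every
$X_N$. The element $\rho^{-1}h_\mu$ agrees with $\mu$ on $\dom\mu$, and we denote
it by $\mu$ again. Put $X=X_{N_0}$. We have further identities.
\begin{enumerate}
\item[(h)] $X$ is the disjoint union of $Y$, $\rho Y$ and $\rho^2Y$. Also
      $h_\mu^3=1$, and $h_\mu$ agrees with $\rho$ on $\rho(\ran\mu)$. It is the
      identity outside $\dom\mu\cup\rho(\ran\mu)\cup\rho^2(\ran\mu)$.
\end{enumerate}

\subsection{Generators and relations}

Let $o_N=(\varepsilon,\varepsilon,\varepsilon,\bullet^N)$ and $o=o_{N_0}$. Note
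that $\{o\}=\cy{\bot}_1\cap\cy{\bot}_2\cap\cy{\bot}_3$. Take new symbols $*$ and
$q'$ for $1\leq q\leq611$, and put
$$\Omega=\{*\}\ \cup\ (X\times B)\ \cup\ \bigcup_q\,(Z^q\times\{q'\}).$$
By (\ref{eq:count}), $|\Omega|=n$.

Let $\Theta$ be the finite free Boolean algebra on the symbols $hP$, where $P$ is
the name of a basic set and $h\in F$ has length at most $\ell_1$. In every model,
each $\theta\in\Theta$ denotes a subset of $X$. The generators of $\Gamma$ are the
following symbols. In every model they denote permutations of $\Omega$, which fix
all the points not mentioned.
\begin{itemize}
\item $h_\mu^{(j)}$ for $j\in B$. It acts as $h_\mu$ on $X\times\{j\}$.
\item $\theta(a)$ for $\theta\in\Theta$ and $a\in A$. It sends $(x,j)$ to
      $(x,aj)$ for $x\in\theta$ and $j\in B$.
\item $z_q(a)$ for $a\in\Alt(B\cup\{q'\})$. It sends $(x,j)$ to $(x,aj)$ for
      $x\in Z^q$ and $j\in B\cup\{q'\}$.
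\item $\tau_j$ for $j\in B$. It exchanges $*$ and $(o,j)$.
\end{itemize}

\begin{definition}\ \\
The relators of $\Gamma$ are the words of length at most $\ell_2$ which are
trivial in every model. We call them the {\em short relations}.
\end{definition}

Here $\ell_1$, and then $\ell_2$, are absolute constants. We take them large
enough to cover the identities (a)--(h), the facts in the next paragraph, and the
relations listed in \S\ref{sub:end}.

Let $G$ be a quotient of $\Gamma$. Put $\iota(a)=X(a)$, where $X$ is the top
element of $\Theta$. Let $G_J$ be generated by the $h_\mu^{(j)}$ with $j\in J$ and
the $\theta(a)$ with $a\in\Alt(J)$. Short relations give (\ref{eq:layers}). They
show that each $\theta\in\Theta$ is a formal set in $G$, and that these formal
sets are pairwise compatible. They also show that the Boolean operations and the
translations $h\theta$ available in $\Theta$ agree with those of
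\S\ref{sec:sets}. Finally, if $h$ and $k$ agree on $\theta$ in every model, then
$[(k^{-1}h)^{(1)},\theta(a)]$ is trivial in every model. Hence
{\em the identities (a)--(h) hold for formal sets in $G$}, with $\equiv$ in place
of the agreement of maps.

It remains to define $w_p$. Let $a_0=(1\,2)(3\,4)$, $\mathsf u=[i=0](a_0)$ and
$\mathsf v=\Delta(I)$. Put
$$w_p=\Pi(a_0)^{-1}\ \mathsf u^{\pi(0)}\mathsf v\ \mathsf u^{\pi(1)}\mathsf v
      \cdots\mathsf u^{\pi(\lambda-1)}\mathsf v\ \mathsf v^{-\lambda}.$$
This word has length $O(|p|)$, and $w_p=1$ says that
\begin{equation}\label{eq:horner}
\Pi(a_0)=\prod_{j<\lambda}\big(\mathsf v^j\mathsf u\mathsf v^{-j}\big)^{\pi(j)} .
\end{equation}
This holds in the model of $p$. Indeed $a_0$ is an involution, and $\Pi$ is the
symmetric difference of the sets $I^j[i=0]$ with $\pi(j)=1$.

%
\section{$\Gamma/\ncl{w_p}$ and $S_n$}\label{sec:proof}
%
Fix an admissible $p$ and put $G=\Gamma/\ncl{w_p}$. The model of $p$ gives a
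homomorphism $G\to\Sym(\Omega)$. We shall show that it is an isomorphism. From
now on, sets are formal sets in $G$.

\subsection{Cylinders}

A {\em pattern} for a stack is a word on its alphabet, possibly followed by the
end mark $\bot$. The end mark counts in its length. The set $\cy{\alpha}_r$ will
express that stack $r$ begins with the pattern $\alpha$. We put
$\cy{\varepsilon}_r=Y$. For patterns of length $1$ we already have basic sets.

\begin{lemma}\label{lem:cyl}\ \\
There are pairwise compatible formal sets $\cy{\alpha}_r$ such that
$\cy{\alpha}_r=\cy{\alpha\bot}_r+\sum_{\tx}\cy{\alpha\tx}_r$ whenever $\alpha$
contains no $\bot$, and such that every move $\mu=(r,\tx\to s,\ty)$ satisfies
\begin{align}
\mu\cdot\cy{\tx\alpha}_r&=\cy{\alpha}_r\wedge\cy{\ty}_s,\label{eq:pop}\\
\mu\cdot(\cy{\tx}_r\wedge\cy{\beta}_{r'})&=\cy{\ty}_s\wedge\cy{\beta}_{r'}
\qquad(r'\neq r,s).\label{eq:far}
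\end{align}
\end{lemma}
\begin{proof}\ \\
For patterns of length at most $1$, this is (a). Assume the lemma for patterns of
length at most $l$, where $l\geq1$. We call the corresponding sets {\em old}.
\medskip\\
1) For $|\alpha|=l$, define $\cy{\tx\alpha}_r$ by (\ref{eq:pop}). It lies below
$\cy{\tx}_r$. We check that it does not depend on $(s,\ty)$. If
$s_1\neq r,s$, then
$$(r,\tx\to s_1,\ty_1)\equiv(s,\ty\to s_1,\ty_1)\,\mu\quad\text{on }\cy{\tx}_r .$$
By (\ref{eq:far}), the move $(s,\ty\to s_1,\ty_1)$ sends
$\cy{\alpha}_r\wedge\cy{\ty}_s$ to $\cy{\alpha}_r\wedge\cy{\ty_1}_{s_1}$. So the
two definitions agree. Two choices with the same $s$ are compared through a third
one.

The new partition identities follow from the old ones by meeting with
$\cy{\ty}_s$ and applying $\mu^{-1}$. Consequently two sets for the same stack are
comparable or orthogonal, hence compatible.
\medskip\\
2) {\em Let $r'\neq r$. If $\cy{\beta}_{r'}$ is compatible with all old sets and
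satisfies (\ref{eq:far}), then it is compatible with $\cy{\tx\alpha}_r$.}

Choose $s\neq r,r'$. The move $\mu$ sends $\cy{\tx}_r\wedge\cy{\beta}_{r'}$ and
$\cy{\tx\alpha}_r$ to $\cy{\ty}_s\wedge\cy{\beta}_{r'}$ and
$\cy{\alpha}_r\wedge\cy{\ty}_s$. These are compatible by Lemma \ref{lem:bool}.
The rest of $\cy{\beta}_{r'}$ is orthogonal to $\cy{\tx}_r$, hence to
$\cy{\tx\alpha}_r$. This proves the claim. In particular, every new set is
compatible with every old set.
\medskip\\
3) We prove (\ref{eq:far}) for $\beta=\tz\beta'$ of length $l+1$. Let $s'$ be the
fourth stack and let $\mu'=(r',\tz\to s',\tu)$. By (\ref{eq:pop}) and the old
cases of (\ref{eq:far}),
\begin{align*}
\mu\mu'\cdot(\cy{\tx}_r\wedge\cy{\beta}_{r'})
 &=\mu\cdot(\cy{\tx}_r\wedge\cy{\beta'}_{r'}\wedge\cy{\tu}_{s'})\\
 &=\cy{\ty}_s\wedge\cy{\beta'}_{r'}\wedge\cy{\tu}_{s'}
  \ =\ \mu'\cdot(\cy{\ty}_s\wedge\cy{\beta}_{r'}).
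\end{align*}
Since $\mu\mu'\equiv\mu'\mu$ on $\cy{\tx}_r\wedge\cy{\tz}_{r'}$, we can cancel
$\mu'$ and obtain (\ref{eq:far}). Point 2 now applies to the new sets as well, so
they are pairwise compatible.
\end{proof}

A {\em cylinder} is a quadruple $\gamma=(\alpha_1,\dots,\alpha_4)$ of patterns.
We put $\cy{\gamma}=\bigwedge_r\cy{\alpha_r}_r$. A move $\mu=(r,\tx\to s,\ty)$
acts in the obvious way on the cylinders in which $\alpha_r$ begins with $\tx$,
and
$$\mu\cdot\cy{\gamma}=\cy{\mu\gamma}.$$
For stack $r$ this uses (\ref{eq:pop}), for stack $s$ it uses (\ref{eq:pop}) for
the reverse move, and for the other two stacks it uses (\ref{eq:far}). We
identify a configuration $y\in Y_N$, for any $N$, with the cylinder
$(y_1\bot,\dots,y_4\bot)$.

Call $\gamma$ {\em closed} if $\alpha_1$ contains $\#$ or $\bot$. The level $k$,
the address $(t,i)$, and the cylinders $T\gamma$ and $I\gamma$ are then defined as
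for configurations.

\begin{lemma}\label{lem:address}\ \\
Let $\gamma$ be closed.
\medskip\\
1) On $\cy{\gamma}$, the element $T$ is equivalent to a sequence of moves leading
from $\gamma$ to $T\gamma$. In particular $T\cdot\cy{\gamma}=\cy{T\gamma}$. The
same holds for $I$.
\medskip\\
2) $\cy{\gamma}$ decides $[t=0]$, $[i=0]$, $\Pure$ and $\Pi$. It does so
positively if, respectively, $t=0$, $i=0$, $\alpha_1$ contains no $\#$,
$\pi_k(i)=1$. It does so negatively otherwise.
\end{lemma}
\begin{proof}\ \\
Everything except the assertion on $\Pi$ follows from (b) and (c) by induction on
the level.

It follows that $\cy{\gamma}$ decides $I^j\cdot[i=0]$, according to whether
$i\equiv j$ modulo $2^k$. So $\mathsf v^j\mathsf u\mathsf v^{-j}$ acts on
$\cy{\gamma}(\At)$ as $\iota(a_0)$ if $i\equiv j$, and trivially otherwise. By
(\ref{eq:horner}), $\Pi(a_0)$ acts on it as $\iota(a_0)^{\pi_k(i)}$. Thus
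$\cy{\gamma}(\At)$ is centralized by $\Pi(a_0)$ if $\pi_k(i)=0$, and by
$\bar\Pi(a_0)$ if $\pi_k(i)=1$. Now conjugate by $\iota(A)$, and use that the
conjugates of $a_0$ generate $A$.
\end{proof}

\subsection{The stacks are bounded}

For $x=(y,\epsilon)\in X_N$ put $\cy{x}=\rho^\epsilon\cdot\cy{y}$.

\begin{lemma}\label{lem:bounded}\ \\
There is $k\geq N_0$ such that the sets $\cy{x}$, for $N\leq k$ and $x\in X_N$,
form a partition of $1$.
\end{lemma}
\begin{proof}\ \\
By Lemma \ref{lem:machine}, we can choose $k\geq N_0$ so that $M$ raises the alarm
before time $8^k$ on $2^k$ cells with $\eta=0$. Consider the cylinders
$(u\#,\varepsilon,\varepsilon,\varepsilon)$ of level $k$. There is one for each
address. By Lemma \ref{lem:address}, their formal sets are orthogonal to $\Pure$,
hence to $W$. By (d) and induction on $t$, they decide the sets $C_\sigma$ in
accordance with this run of $M$. So one of them lies below a set $C_\sigma$ which
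carries the alarm. By (f), it is $0$.

Any two cylinders with $k+1$ letters and no $\bot$ are connected by moves, through
$(\varepsilon,\varepsilon,\varepsilon,\bullet^{k+1})$. Hence all their formal sets
are $0$. So is that of any cylinder with more than $k$ letters. Now expand $Y$ to
depth $k+1$ on each stack, using Lemma \ref{lem:cyl}. The remaining terms have at
most $k$ letters, so their four patterns end with $\bot$. They are the
configurations of total length at most $k$. Conclude with (h).
\end{proof}

\begin{lemma}\label{lem:transport}\ \\
For each $N$ there are elements $g_x\in F$, for $x\in X_N$, such that
$g_{o_N}=1$, $g_x\cdot\cy{o_N}=\cy{x}$, and
$$h\,g_x\equiv g_{hx}\ \text{ on }\cy{o_N}\qquad\text{for all }h\in F .$$
\end{lemma}
\begin{proof}\ \\
1) Call a move {\em downward} if it pushes onto stack $4$. For $y\in Y_N$, choose
a sequence $d_y\in F$ of downward moves leading from $y$ to $o_N$. Two such
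sequences differ by exchanges of adjacent moves which pop from different stacks.
By (a), they are equivalent on $\cy{y}$.

We claim that $d_{\mu y}\,\mu\equiv d_y$ on $\cy{y}$ for every move $\mu$ defined
at $y$. This has just been shown if $\mu$ is downward. Otherwise
$\mu=(r,\tx\to s,\ty)$ with $s\neq4$, and we may assume that $d_{\mu y}$ starts
with $(s,\ty\to4,\bullet)$. By (a), $\mu$ followed by this move is equivalent to
the identity if $r=4$, and to $(r,\tx\to4,\bullet)$ if $r\neq4$. This proves the
claim. By Lemma \ref{lem:address}, it extends to $\mu=T$ and $\mu=I$.
\medskip\\
2) Put $g_{(y,\epsilon)}=\rho^\epsilon d_y^{-1}$ for $\epsilon=0,1,2$. It is
enough to check the equivalence for the generators $h=h_\mu$. For $x=(y,0)$ with
$y\in\dom\mu$, it follows from point 1 and $h_\mu=\rho\mu$. For $x=(\mu y,1)$, use
that $h_\mu\equiv\rho$ on $\rho\cdot\ran\mu$. The case $x=(\mu y,2)$ follows from
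these two and $h_\mu^3=1$. For any other $x$, we have $h_\mu\equiv1$ on $\cy{x}$
by (h).
\end{proof}

For $e\leq\cy{o_N}$ and $x\in X_N$, put $e_x=g_x\cdot e$. The lemma gives
$h\cdot e_x=e_{hx}$ for all $h\in F$.

\subsection{Only one height and one witness survive}

\begin{lemma}\label{lem:unique}\ \\
The sets $\cy{x}$, for $x\in X$, form a partition of $1$. Every $\theta\in\Theta$
is the sum of the $\cy{x}$ such that $x\in\theta$ in the model of $p$.
\end{lemma}
\begin{proof}\ \\
Fix $N\leq k$, with $k$ as in Lemma \ref{lem:bounded}. We write $(t,i)$ for the
full configuration of $Y_N$ with this address, and $\cy{t,i}$ for its formal set.
Put $D=TI^{-1}$.
\medskip\\
1) {\em $V$ and $W$ are compatible with every $\cy{t,i}$.}

The sets $\Full$, $D^j\cdot[t=0]$ and $D^j\cdot[i=0]$, for $j\in\Znat$, are
decided by all the parts of the partition in Lemma \ref{lem:bounded}. So they are
sums of parts, and they are pairwise compatible. The set $\cy{t,i}$ is the meet of
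$$\Full,\qquad D^{-i}\cdot[i=0],\qquad D^{t}\cdot[t=0],\qquad D^{t+8^N}\cdot[t=0]$$
and, if $N>0$, of the complement of $D^{t+8^{N-1}}\cdot[t=0]$. Indeed, the
conditions on the first coordinate of the address force the level to be $N$.

Now $V$ is compatible with $\Full$, $[t=0]$ and $[i=0]$, since all of them come
from $\Theta$. By (e), $D\cdot V=V$, so $V$ is compatible with all their
translates under $D$. By Lemma \ref{lem:bool}, it is compatible with $\cy{t,i}$.

By (e), $W$ is the sum of $V\wedge[t=0]$ and of a set orthogonal to $[t=0]$. Both
summands are compatible with $\cy{0,i}$, so $W$ is too. Since $T\cdot W=W$, it is
compatible with $\cy{t,i}$.
\medskip\\
2) {\em Case analysis on the witness.}

For $i\in\Znat/2^N$, define $e^i\leq\cy{o_N}$ by
$(e^i)_{(0,i)}=V\wedge\cy{0,i}=W\wedge\cy{0,i}$. Applying $T^t$ and $D^t$, we get
$$W\wedge\cy{t,i}=(e^i)_{(t,i)},\qquad V\wedge\cy{t,i}=(e^{i+t})_{(t,i)} .$$
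The sets $V$, $W$ and $\cy{t,i}$ are pairwise compatible. Hence $e^i$ and
$e^{i+t}$ are compatible, for all $i$ and $t$. By Lemma \ref{lem:bool}, there is a
partition
$$\cy{o_N}=\sum_{\eta\in\{0,1\}^{2^N}}e^\eta$$
in which $e^\eta\leq e^i$ if $\eta(i)=1$, and $e^\eta\perp e^i$ otherwise.
\medskip\\
3) {\em The run of $M$.}

For full $y$ of address $(t,i)$, the set $(e^\eta)_y$ decides $W$ according to
$\eta(i)$, and $V$ according to $\eta(i+t)$. For the other $y\in Y_N$, it is
orthogonal to $\Full$, hence to $V$ and $W$. Use (d), Lemma \ref{lem:address} and
induction on $t$. We find that $(e^\eta)_y$ decides the sets $C_\sigma$ in
accordance with the run of $M$ at the level of $y$. The witness track of this run
is $\eta$ if $y$ is full, and $0$ otherwise.

Take $y=(8^N-1,0)$ and suppose that $(N,\eta)\neq(N_0,\eta_0)$. By Lemma
\ref{lem:machine}, $(e^\eta)_y$ is orthogonal to the union of the accepting sets
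$C_\sigma$. By (f), it lies below this union. So $e^\eta=0$.

Consequently $\cy{x}=0$ for $x\in X_N$ with $N\neq N_0$, and $\cy{o}=e^{\eta_0}$.
The sets $\cy{x}$ with $x\in X$ therefore partition $1$, and they decide $V$, $W$
and the $C_\sigma$ as in the model. The same follows for $Q^q_3$, $Q^q_2$ and
$Q^q_1$ from (g), by induction on the height of stack $3$, $2$ and $1$
respectively. So they decide all basic sets as in the model. Since
$h\cdot\cy{x}=\cy{hx}$, they decide all $\theta\in\Theta$ as in the model.
\end{proof}

\subsection{End of the proof of the Main Theorem}\label{sub:end}

By Lemma \ref{lem:unique}, the element of $\Theta$ which denotes $\{o\}$ gives the
formal set $\cy{o}$. We need the following short relations, each of which is
visibly true in every model.
\begin{enumerate}
\item[(i)] $\iota(a)\tau_j\iota(a)^{-1}=\tau_{aj}$. The element $\tau_j$
      centralizes $G_{B\setminus\{j\}}$ and the image of the complement of
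      $\cy{o}$.
\item[(ii)] $z_q$ is a homomorphism which extends $a\mapsto Z^q(a)$. Its image
      centralizes the image of the complement of $Z^q$. If $aj=j$, then $z_q(a)$
      commutes with $\tau_j$ and with all $h_\mu^{(j)}$. If $a$ and $b$ have
      disjoint supports, then $z_q(a)$ commutes with all $\theta(b)$ and all
      $z_{q_1}(b)$.
\item[(iii)] $\tau_1^2=(\tau_1\tau_2)^3=(\tau_1\tau_2\tau_1\tau_3)^2=1$. The
      element $\cy{o}((1\,2\,3))$ is a product of four generators $\tau_j$.
\item[(iv)] $(h_\mu^{(1)})^3=\big(h_\mu^{(1)}\ (\dom\mu)((1\,2\,3))\big)^5=1$.
\end{enumerate}
For (iv), note that each $3$-cycle of one factor meets exactly one $3$-cycle of
the other, and in a single point.

Let $H$ be the subgroup of $G$ generated by all the generators except the
$\tau_j$.

\begin{lemma}\label{lem:star}\ \\
There are elements $\tau_\omega\in G$, for $\omega\in\Omega\setminus\{*\}$, such
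that $\tau_{(o,j)}=\tau_j$ and $g\tau_\omega g^{-1}=\tau_{g\omega}$ for all
$g\in H$.
\end{lemma}
\begin{proof}\ \\
1) For $x\in X$ and $j\in B$, put
$$\tau_{(x,j)}=g_x^{(j)}\,\tau_j\,(g_x^{(j)})^{-1}
              =\Delta(g_x)\,\tau_j\,\Delta(g_x)^{-1}.$$
By (i), $\iota(a)$ conjugates $\tau_{(x,j)}$ to $\tau_{(x,aj)}$. By (i) and Lemma
\ref{lem:order}, $\tau_j$ centralizes the image of every formal set orthogonal to
$\cy{o}$. Hence $\tau_{(x,j)}$ centralizes the image of every formal set
orthogonal to $\cy{x}$. By Lemma \ref{lem:unique}, this applies to $\theta$ if
$x\notin\theta$, and to $\bar\theta$ if $x\in\theta$. So $\theta(a)$ acts on
$\tau_{(x,j)}$ as required.
\medskip\\
2) If $j'\neq j$, then $h^{(j')}$ commutes with $\tau_{(x,j)}$. Next, suppose that
$h\equiv1$ on $\cy{o}$. By point 1, $\tau_j$ is a conjugate of $\tau_{j'}$ under
the image of $\cy{o}$. So $h^{(j)}$ commutes with $\tau_j$. For arbitrary
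$h\in F$, Lemma \ref{lem:transport} lets us apply this to $g_{hx}^{-1}hg_x$. We
find that $h^{(j)}$ conjugates $\tau_{(x,j)}$ to $\tau_{(hx,j)}$.
\medskip\\
3) Let $x\in Z^q$ and $j\in B$. By (ii), $z_q(a)$ commutes with $\tau_{(x,j)}$ if
$aj=j$. By point 1, it conjugates $\tau_{(x,j)}$ to $\tau_{(x,aj)}$ if $a\in A$.
Hence $z_q(a)\tau_{(x,j)}z_q(a)^{-1}$ depends only on $aj$. We define
$\tau_{(x,q')}$ to be this element for $aj=q'$. Then $z_q$ permutes the
$\tau_{(x,j)}$, for $j\in B\cup\{q'\}$, as required.

Let $x\in X\setminus Z^q$, and let $a$ be a $3$-cycle. Choose $j'\in B$ fixed by
$a$. By point 1, $\tau_{(x,j)}$ is a conjugate of $\tau_{(x,j')}$ under the image
of the complement of $Z^q$. By (ii), $z_q(a)$ commutes with it.
\medskip\\
4) It remains to show that $\tau_{(x,q')}$ commutes with $h_\mu^{(j)}$,
$\theta(a)$ and $z_{q_1}(a)$, where $q_1\neq q$. We may assume that $a$ is a
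$3$-cycle. Choose distinct $j_1,j_2\in B$, different from $j$ or outside the
support of $a$. Then $\tau_{(x,q')}$ is a word in $z_q((j_1\,j_2\,q'))$,
$\tau_{j_1}$ and $g_x^{(j_1)}$. All three commute with the given generator.
\end{proof}

\begin{proof}[Proof of point 1 of Theorem \ref{thm:main}]\ \\
1) The image of $H$ contains the $3$-cycle $\cy{o}((1\,2\,3))$. The group $F$ is
transitive on $X$. So the image of $H$ contains all $3$-cycles on three points of
$X\times B$ with distinct second coordinates. Conjugating by the $z_q(a)$, we also
get a $3$-cycle through each point $(x,q')$ and two points of $X\times B$. The
supports of these $3$-cycles connect $\Omega\setminus\{*\}$, so they generate its
alternating group. In particular $H$ is $3$-transitive on $\Omega\setminus\{*\}$.
\medskip\\
2) By (iii) and Lemma \ref{lem:star},
$$\tau_\omega^2=(\tau_\omega\tau_{\omega'})^3
  =(\tau_\omega\tau_{\omega'}\tau_\omega\tau_{\omega''})^2=1$$
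for all distinct $\omega,\omega',\omega''$. These relations are the
Burnside--Miller presentation of $\Sym(\Omega)$ on the transpositions
$(*\ \omega)$, cf.\ \cite[(2.6)]{GKKL}. So the subgroup $L$ generated by the
$\tau_\omega$ has order at most $n!$. It maps onto $\Sym(\Omega)$. It contains the
$\tau_j$ and is normalized by $H$, so it is normal in $G$.
\medskip\\
3) Consider the quotient $G/L$. By (iii) and the simplicity of $A$, the image of
$\cy{o}$ is trivial there. So are the images of its conjugates $\cy{x}$, and then
all $\theta(a)$, by Lemma \ref{lem:unique}. Each $z_q$ is now trivial on $A$, hence
on the simple group $\Alt(B\cup\{q'\})$. By (iv), the order of $h_\mu^{(1)}$
divides both $3$ and $5$. So $h_\mu^{(1)}$ and its conjugates $h_\mu^{(j)}$ are
trivial. Thus $G=L$, and $G\cong\Sym(\Omega)\cong S_n$.
\end{proof}

\end{document}
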